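# Shocks Are Amplified by √K: Regret Limits for Low-Rank Drift in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider communicating MDPs whose transition drift has rank $K$, apart from shocks that use a fraction $\delta$ of the variation budget $B$. We show that every learner has worst-case dynamic regret

$$\widetilde\Omega\Big((D^2\,d\,B)^{1/3}\,T^{2/3}\Big),\qquad d=\min\big\{SA,\ K+\delta\sqrt K\,SA\big\}.$$

Here there are $S\ge4$ states and $A\ge3$ actions, the diameter bound is $D\ge10\log_2S$, $K\ge2$, $B\ge1$, and $T/B$ exceeds a polynomial in $S,A,D$. The costs of the two kinds of drift therefore do not add: the low-rank part multiplies the effective shock budget by $\sqrt K$. Once $\delta\ge1/\sqrt K$, the model is as hard as arbitrary drift, up to logarithms. We also give an algorithm that attains this rate, up to logarithms and after a polynomial burn-in, when the rewards, the problem parameters and the $K$ row factors are known. The lower bound holds for learners with the same knowledge.

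## 1 Introduction

A learner in a drifting environment must keep re-estimating what it once knew. In a communicating MDP with $N=SA$ state–action pairs, diameter $D$ and transition variation $B$, this costs regret $\Omega((D^2NB)^{1/3}T^{2/3})$ [17]. The factor $N$ appears because a change may be hidden at any pair.

Dam [6] proposed a model intended to avoid this cost. Each change of the kernel is a combination of $K$ fixed rank-one matrices plus a shock, and the shocks have total size at most $\delta B$. The regret bound stated there charges the two parts separately, through terms $D\sqrt{KT}$ and $D\delta B$. Lower bounds for the model are left open [6, Appendix G.6]. Applying the known lower bound to each part suggests that $N$ should be replaced by $K+\delta N$.

This guess is too optimistic. A low-rank move can change one pair by $\varepsilon$ while changing every other pair by only about $\varepsilon/\sqrt K$. These side effects are what would let a learner locate the move, and a shock of size $\varepsilon/\sqrt K$ erases them.

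Our contributions:

1. **Lower bound.** The effective number of pairs is at least $d=\min\{N,K+\delta\sqrt KN\}$, up to a factor $O(\log_KN)$, under the size conditions in the abstract (Theorem 1).
2. **Sparse shocks.** If each shock may touch only a fraction $\varphi$ of the rows, an amplification of order $\sqrt{\varphi K}/\log_KN$ remains. The full unstructured lower bound can persist while $K/N$, $\delta$ and $\varphi$ all tend to zero polynomially.
3. **Matching upper bound.** With known rewards, parameters and row factors, and after a polynomial burn-in, regret $\widetilde O((D^2dB)^{1/3}T^{2/3})$ is attainable in all communicating MDPs of the model (Theorem 2). Hence $\sqrt K$ is the exact amplification in that setting.

**Notation** For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. Products, quotients and inequalities of vectors are coordinatewise. A function of the state is also read as a function of the pair. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim,\widetilde O,\widetilde\Omega$ hide powers of $\log(NDT)$.

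**Related Work** Regret under unstructured drift is studied in [3, 5, 17, 18, 20]. Our hard family follows the block construction of [3, 17], using a variant of the MDP of [13].

The closest idea to ours comes from stationary problems with misspecified features. Du et al. [8] and Lattimore, Szepesvári and Weisz [15] use low-rank approximations of the identity (see also [1]), and [15] shows that misspecification is amplified by the square root of the dimension. We apply this geometry to the increments of a kernel. There the shocks have bounded total size but affect the leading $T^{2/3}$ term. Our matrix is a shortened version of DeVore's [7].

For linear bandits, Hu et al. [12] treat drift as misspecification, Khosravi and Huo [14] track a moving subspace, and Lazzaretto et al. [16] separate invariant from varying directions. None of these gives a joint rate for a low-rank budget and a shock budget.

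Our algorithm borrows R-max exploration [4], reference value functions [21], barrier designs [10], and the binary-counter method of limiting accumulated error [9].

## 2 Problem set-up

**MDP Sequence** Write $x=(s,a)$ for a pair, and assume $S\ge2$. The kernels $P_1,\dots,P_T\in\mathbb R^{N\times S}$ are fixed in advance, and each has diameter at most $D$. The reward $r\in[0,1]^N$ is known and does not change. At time $t$ the learner plays $x_t=(s_t,a_t)$ and observes $s_{t+1}\sim P_t(x_t)$.

**Dynamic regret** Let $\rho(P)$ be the optimal average reward under $P$. Then

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\rho(P_t)-r(x_t)\big).$$

**Assumption 1** (Low-rank drift with shocks [6])**.** There are fixed $v_k\in[-1,1]^N$ and $w_k\in\mathbb R^S$ with $\|w_k\|_1\le1$ such that

$$P_{t+1}-P_t=\sum_{k=1}^Ku_k(t)\,v_kw_k^\top+Y_t,\qquad \sum_t\|P_{t+1}-P_t\|\le B,\qquad\sum_t\|Y_t\|\le\delta B.$$

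Throughout, $1\le K\le N$, $\delta\in[0,1]$ and $B\ge1$. We call the $v_k$ the *row factors*.

**Designs** A *design* for $P$ is a distribution $\mu$ on pairs with $\langle\mu,P\psi-\psi\rangle=0$ for all $\psi\in\mathbb R^S$. Let $\mathcal Q(P)$ be the polytope of designs. We use two standard facts about a kernel of diameter at most $D$ [2, 19]:

$$\rho(P)=\max_{\mu\in\mathcal Q(P)}\langle\mu,r\rangle,\qquad r+Ph-h\le\rho(P)\ \text{ for some }h\in[0,D]^S.\tag{1}$$

They imply $|\rho(P)-\rho(P')|\le D\|P-P'\|$ whenever both diameters are at most $2D$.

## 3 Hiding arbitrary drift behind small shocks

The construction writes a change at a single pair as a low-rank move plus a much smaller sparse correction.

**Lemma 1** (Sparse near-identity)**.** Let $K\le n_0\le N$, $\varphi\le1$ and $\varphi K\ge4$. For some $n\in[n_0/2,n_0]$ there is an $n\times n$ matrix $\Gamma$ of rank at most $K/2$ with the following property. Each column of $\mathrm{Id}-\Gamma$ has at most $\varphi n$ nonzero entries, all of absolute value at most $20\log_KN/\sqrt{\varphi K}$.

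For the next two statements, assume

$$S\ge4,\qquad A\ge3,\qquad D\ge10\log_2S,\qquad T\ge CD^2N^3B.\tag{2}$$

**Lemma 2** (Hard family)**.** Let $1\le n\le(S-2)(A-2)$ and $\theta\in[1/n,1]$. There is a finite family of MDP sequences, of diameter at most $D$ and total variation exactly $B$, such that:

1. Every change is either a *switch* or a multiple of one fixed rank-one matrix. A switch is a multiple of $\mathbf 1_xw^\top$, where $x$ is one of $n$ fixed pairs and $w$ is fixed.
2. The switches have total variation at most $\theta B$.
3. Every learner has $\mathrm{Reg}_T\ge c(D^2n\theta B)^{1/3}T^{2/3}$ on some member.

**Theorem 1** (Lower bound)**.** Assume (2), $K\ge2$ and $\varphi\in[1/N,1]$, and put

$$d_\varphi=\min\Big\{N,\ K+\delta N+\delta N\frac{\sqrt{\varphi K}}{\log_KN}\Big\}.$$

There are a reward function and factors $v_k,w_k$ such that every learner, even one that knows them, has

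$$\mathrm{Reg}_T\ge c\,(D^2d_\varphi B)^{1/3}T^{2/3}$$

on some sequence satisfying Assumption 1 with these factors. The sequence has total variation exactly $B$, and each shock has at most $\varphi N$ nonzero rows.

For constant $\varphi$ we have $d_\varphi\ge cd/\log_KN$, with $c$ depending on $\varphi$. There is then no logarithmic loss when $K$ is a fixed power of $N$.

## 4 Following a design in an estimated MDP

We now build an algorithm matching Theorem 1. It measures the low-rank displacement in short *blocks* and relearns all $N$ pairs only once per *epoch* of about $N/K$ blocks. Two difficulties arise. Designs computed in an estimated MDP must be carried out in the true one (this section). In addition, the pairs that are cheap to measure change during an epoch (Section 5).

Let $V=[v_1,\dots,v_K]$. We use only that the columns of $P_{t+1}-P_t-Y_t$ lie in the column space of $V$. If $d=N$, replace $(V,K,\delta)$ by $(\mathrm{Id},N,0)$. Thus $d=K+\delta\sqrt KN$ from now on. Set

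$$\iota=C_1\log(NDT),\quad Z=ND\iota,\quad\varepsilon=(D^2dB/T)^{1/3},\quad\xi=Z^{-4},\quad\beta=\frac{\varepsilon}{D\xi},\quad\kappa=\frac{\varepsilon}{9ND},$$

$$L=\iota^4DK/\varepsilon^2,\qquad M=\lceil N/K\rceil,\qquad I=\lceil\log_2M\rceil,\qquad\gamma_i=2^i\iota^3\varepsilon.$$

The absolute constant $C_1$ is chosen large compared with every $C$ in Lemmas 3–8 and their proofs. We assume $T\ge BZ^{38}$, so that $T^{-1/3}\le\varepsilon\le Z^{-12}$.

### 4.1 Reference kernel and models

Time is divided into *phases*. Each begins with *block 0*, which learns a coarse reference kernel.

Call a pair *known* after $k_0=\lceil4S\iota/\xi^2\rceil$ plays, and let $\widetilde P(x)$ be the empirical law of those plays. In successive runs of $\lceil2D\rceil+1$ steps, follow the policy that maximizes, under $\widetilde P$, the probability of playing an unknown pair. When all pairs are known, choose a kernel $P^0$ of diameter at most $D$ with $\|P^0-\widetilde P\|\le2\xi$. Start a new phase if none exists, or if block 0 reaches $Z^{11}$ steps.

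Take $h$ from (1) for $P^0$, and define

$$y=r+P^0h-h-\rho(P^0)\le0,\qquad\sigma(x)=1+\mathrm{Var}_{P^0(x)}(h)/D.$$

A *model* consists of a kernel $P$ with $\|P-P^0\|\le7\xi$ and a vector $f$ with $\|f\|_\infty\le7D\xi$. Its value and gap function are

$$\mathrm{val}=\max_{\mu\in\mathcal Q(P)}\langle\mu,y+f\rangle,\qquad G(\mu)=\mathrm{val}-\langle\mu,y+f\rangle.$$

If $f=(P-P^0)h$, then $\mathrm{val}=\rho(P)-\rho(P^0)$.

**Lemma 3** (Models)**.** Every model has diameter at most $2D$ and $|\mathrm{val}|\le CD\xi$. Each of its designs satisfies $G(\mu)\le2$, $\langle\mu,|y|\rangle\le G(\mu)+CD\xi$ and $\langle\mu,\sigma\rangle\le8$.

### 4.2 Sweeps

A block executes a positive design $\nu$ through $N$ consecutive *sweeps*. A sweep consists of *regular steps* and *trips*. Let $c(x)$ count the regular plays of $x$ in the current sweep, and put

$$\omega(s)=\min\Big\{1+\beta,\ \min_a\frac{c(s,a)}{(L/N)\,\nu(s,a)}\Big\}.$$

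A state is *open* if $\omega(s)<1$ and *full* if $\omega(s)=1+\beta$.

- In a state that is not full, take a regular step with an action attaining the inner minimum.
- In a full state, make a trip, following a shortest-path policy of $P^0$ to an open state. Successive trips cycle through the open states in a fixed order.

The sweep ends when no state is open. By the choice of actions, at all times

$$0\le c-(L/N)\,\omega\nu\le1.\tag{3}$$

The slack $\beta$ absorbs most of the estimation error. To quantify this, define

$$\phi(a,b)=\min\Big\{|a-b|,\frac{(a-b)^2}{\beta(a+b)}\Big\},\qquad\Delta(P,P')(x)=\sum_{s'}\phi\big(P(s'|x),P'(s'|x)\big),$$

with $\phi(0,0)=0$. Note that $\Delta(P,P')\le\|P-P'\|$.

**Lemma 4** (Flow inequality)**.** For any kernels, $\Delta(P,P'')\le8\Delta(P,P')+8\Delta(P',P'')$. Moreover, let $\nu\in\mathcal Q(P')$, $\psi\in[0,1]^S$ and $\omega\in\mathbb R_+^S$. Suppose $\omega\le1+\beta\psi$, with equality wherever $\psi>0$. Then

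$$\langle\omega\nu,P\psi-\psi\rangle\le4\langle\omega\nu,\Delta(P,P')\rangle.$$

## 5 Tracking the displacement with anchors

**Barrier designs** Fix a model and vectors $a>0$, $n\ge0$. The *barrier design* for $(a,n)$ minimizes $G(\nu)-\sum_xa(x)\log(n(x)+\nu(x))$ over its designs. First-order optimality gives, for every design $\mu$,

$$G(\nu)+\Big\langle\mu,\frac a{n+\nu}\Big\rangle\le G(\mu)+\Big\langle\nu,\frac a{n+\nu}\Big\rangle.\tag{4}$$

The *coverage design* $\nu^{\rm c}$ uses $a=\varepsilon/N$ and $n=0$. By (4),

$$G(\nu^{\rm c})\le\varepsilon,\qquad\langle\mu,1/\nu^{\rm c}\rangle\le N(1+G(\mu)/\varepsilon),\qquad\nu^{\rm c}\ge\kappa.\tag{5}$$

For the last inequality, playing $x$ and returning to its state gives a design with $\mu(x)\ge1/(3D)$. The same lower bound $\kappa$ holds for $n=0$ and any constant $a\ge\varepsilon/N$.

**Anchors** An anchor is a cheap design together with a linear rule that extrapolates from it to all pairs.

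**Lemma 5** (Anchors)**.** For every model and every scale $\gamma\ge\varepsilon$ there are a positive design $\nu$ and an $N\times N$ matrix $\Pi$ with

$$G(\nu)\le\gamma,\qquad\Pi V=V,\qquad\sum_{x'}|\Pi_{xx'}|\le\sqrt{2K}\,\sigma(x),\qquad\langle\mu,q\rangle\le1+\frac{G(\mu)}\gamma$$

for all pairs $x$ and designs $\mu$, where

$$q(x)=\frac1{K\iota\,\sigma(x)}\sum_{x'}\Pi_{xx'}^2\frac{\sigma(x')}{\nu(x')}.$$

The anchor $(\nu,\Pi)$ is *valid* for a model $(P',f')$ with gap function $G'$ if both of the following hold:

- Some $\mu\in\mathcal Q(P')$, called a *carrier*, has $\mu\ge\nu/2$ and $G'(\mu)\le7\gamma$.
- Every $\mu\in\mathcal Q(P')$ has $\langle\mu,q\rangle\le12(1+G'(\mu)/\gamma)$.

We keep one anchor at each scale $\gamma_0,\dots,\gamma_I$. High levels are expensive but stay valid for a long time. An old anchor above level 0 is played again only when the level below it is replaced. The displacement since the start of the epoch is then a sum of $I+1$ measured differences, and each shock is extrapolated only once.

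## 6 The algorithm

Block $j$ executes a design $\nu_j$. From each sweep we keep the first $\lceil L\nu_j(x)/N\rceil$ regular plays of each $x$. Let $\widehat P_j$ be their empirical kernel, and put $\widehat g_j=(\widehat P_j-P^0)h$.

The block is *rejected* if it reaches $3L$ steps or if $\|\widehat P_j-P^0\|>6\xi$. Otherwise it is *accepted* and produces *model $j$*, written $(\widehat P_j,f_j)$. Its designs, value and gap function are $\mathcal Q_j$, $\mathrm{val}_j$ and $G_j$.

**Algorithm 1** (one phase)

Run block 0 and set $\widehat P_0=P^0$, $f_0=0$. For $j=1,2,\dots$, computing all designs in model $j-1$:

1. If $j=1$ or the current epoch already has $M$ blocks, set $\ell_j=I$. Otherwise let $\ell_j$ be the highest level whose anchor is invalid, or $-1$ if there is none. If $\ell_j=I$, begin a new epoch and set $j_0=j$.
2. For each $i\le\ell_j$, choose a new anchor $(\nu^i,\Pi^i)$ at scale $\gamma_i$ and set $\tau_i=j$. Put $W_j=\varepsilon\sum_{i=0}^I(\sigma+q^i)$.
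3. Let $\nu_j^{\rm c}$ be the coverage design. Let $\nu_j^{\rm b}$ be the barrier design for $(\iota a_j,n_j)$, where
$$a_j=\frac\varepsilon K+\sum_{j_0\le k<j}\nu_k^{\rm b}W_k,\qquad n_j=\sum_{j_0\le k<j}\nu_k^{\rm b}.$$
Put $n_j^+=n_j+\nu_j^{\rm b}$.
4. Let $\nu_j^{\rm a}$ be the average of carriers for the levels $0,\dots,\min\{\ell_j+1,I\}$. We say these anchors are *played*. Execute $\nu_j=(\nu_j^{\rm a}+\nu_j^{\rm b}+\nu_j^{\rm c})/3$.
5. If the block is rejected, start a new phase. Otherwise, with $\tau_{-1}=j$, set
$$z_j=\sum_{i=0}^I\Pi^i\big(\widehat g_{\tau_{i-1}}-\widehat g_{\tau_i}\big),\qquad f_j=z_j+\frac1{n_j^+}\sum_{k=j_0}^j\nu_k^{\rm b}(\widehat g_k-z_k),$$
and clip $f_j$ to $[-7D\xi,7D\xi]$.

## 7 Regret analysis

Fix a phase with accepted blocks $1,\dots,J$. Block $J+1$ is rejected or cut off by the horizon. Write $B_{\rm ph}$ for the variation during the phase and $B_{jk}$ for the variation over the blocks between $j$ and $k$ inclusive. Put $B_j=B_{j-1,j}$.

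For $0\le j\le J$, let $\bar P_j(x)$ be the average of $P_t(x)$ over the kept plays of $x$ in block $j$ (the first $k_0$ plays if $j=0$). Define

$$g_j=(\bar P_j-P^0)h,\qquad e_j=|f_j-g_j|+D\Delta(\widehat P_j,\bar P_j),\qquad E_j=\max_{\mu\in\mathcal Q_j}\big[C_0\langle\mu,e_j\rangle-G_j(\mu)\big].$$

The absolute constant $C_0\ge1$ is fixed in Appendix E. The error level $E_j\ge0$ tolerates larger errors on designs with larger gaps.

The next three lemmas hold on an event of probability at least $1-1/(DT)$, defined in Appendix D.

**Lemma 6** (Transfer)**.** Let $0\le j,k\le J$ and $R_{jk}=\frac12(E_j+E_k)+C(\varepsilon+DB_{jk})$. For every $\nu\in\mathcal Q_k$ there is $\mu\in\mathcal Q_j$ with

$$\mu\ge\nu/2,\qquad G_j(\mu)\le6G_k(\nu)+4R_{jk}.$$

Also, $\rho(\bar P_j)-\rho(P^0)\le\mathrm{val}_j+E_j+C\varepsilon$.

**Lemma 7** (Trips and phases)**.** In each block $1\le j\le J+1$,

$$\#\{\text{trip steps}\}+D\,\#\{\text{trips}\}\le C\iota L\big(\varepsilon+DB_j+\langle\nu_j,e_{j-1}\rangle\big).$$

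Every phase except the last has $B_{\rm ph}>\xi$.

Let $\zeta_j=D\sqrt K\sum_t\big(\|Y_t\|+\|P_{t+1}-P_t\|/N\big)$, summed over the epoch containing block $j$.

**Lemma 8** (Total error)**.** With $U=J\varepsilon+DB_{\rm ph}+D\xi+\sum_{j=1}^J\zeta_j$,

$$\sum_{j=1}^{J+1}\big(E_{j-1}+G_{j-1}(\nu_j)\big)\lesssim U.$$

**Theorem 2** (Upper bound)**.** Suppose Assumption 1 holds, $B\ge1$ and $T\ge BZ^{38}$, where $Z=C_1ND\log(NDT)$. Given $r,D,B,\delta,T$ and $v_1,\dots,v_K$, Algorithm 1 has

$$\mathrm{Reg}_T=\widetilde O\big((D^2dB)^{1/3}T^{2/3}\big).$$

If $d=N$, it does not need the factors.

### 7.1 Interpretation and tightness

Under the conditions of both theorems, the minimax regret with known factors is $(D^2dB)^{1/3}T^{2/3}$ up to logarithms. There are three regimes.

| Shock fraction | Order of $d$ |
|---|---|
| $\delta\le\sqrt K/N$ | $K$ |
| $\sqrt K/N\le\delta\le1/\sqrt K$ | $\delta\sqrt KN$ |
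| $\delta\ge1/\sqrt K$ | $N$, whether or not the factors are known |

For $K=N^{2/3}$ and $\delta=N^{-1/3}$, the additive guess $K+\delta N$ is of order $N^{2/3}$, whereas $d=N$. For $K/N=\delta=\varphi=N^{-1/4}$, Theorem 1 gives the full unstructured bound of [17], with no logarithmic loss.

The bound in [6, Theorem 2] depends on $T$, apart from logarithms, through terms of order $\sqrt T$ and through the longest episode. The algorithm there allows a cap on episode length. With cap $\sqrt T$ and failure probability $1/T$, that bound would give $\mathrm{Reg}_T=\widetilde O(\sqrt T)$ for fixed $B$. Theorem 1 rules this out, so the bound cannot hold as stated. This particular conclusion needs no shocks and is essentially the argument of [3]. The new content of our theorems is the interaction between $K$ and $\delta$.

## 8 Discussion

A low-rank description of the drift improves the minimax rate, beyond logarithms, only when the unexplained fraction is below $1/\sqrt K$. Better estimation of the factors cannot move this threshold, since the lower bound already reveals them. Below the threshold, known factors deliver the whole improvement that the lower bound permits. Whether unknown factors change the rate in the middle regime is not settled here.

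# Appendices: Detailed Proofs

## A The lower bound

Auxiliary symbols in this appendix are local to it.

### A.1 Proof of Lemma 1

Let $m=\lfloor\sqrt{\varphi K}/2\rfloor\ge\sqrt{\varphi K}/4$. By Bertrand's postulate there is a prime $q$ with $\frac12\sqrt{K/\varphi}<q\le\sqrt{K/\varphi}$. Then $m\le\varphi q$ and $mq\le K/2$. Since $q\ge\max\{2,\sqrt K/2\}\ge K^{1/4}$, the integer $b=\lceil\log_qN\rceil$ is at most $5\log_KN$.

Over $\mathbb F_q$ there are $q^b\ge N$ polynomials of degree at most $b$ with zero constant term. Choose $\lfloor n_0/q\rfloor$ of them and add every constant to each. This gives $n=q\lfloor n_0/q\rfloor\ge n_0/2$ polynomials. Fix $m$ field elements, and let $\Gamma_{fg}$ be the fraction of them at which $f$ and $g$ agree.

The matrix $m\Gamma$ is the Gram matrix of the indicator vectors of the graphs of these polynomials, so its rank is at most $mq$. The diagonal entries of $\Gamma$ are $1$ and the others are at most $b/m$. At each evaluation point, exactly $n/q$ of the polynomials agree with a given one. Each column therefore has at most $mn/q\le\varphi n$ nonzero entries. □

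### A.2 Proof of Lemma 2

**The MDP.** Put $p=5/D\le1/4$. Arrange $S-2$ states in a binary tree of depth at most $\log_2S\le1/(2p)$, and call the other two states $\oplus$ and $\ominus$. The reward is $1/2$ in the tree, $1$ at $\oplus$ and $0$ at $\ominus$.

At a tree state, two actions move to the children, staying put if the child is absent. Each remaining action is an *arm*: it leads to $\oplus$ and to $\ominus$ with probability $p$ each, and otherwise stays. At $\oplus$ and $\ominus$, every action leads to the root with probability $2p$ and otherwise stays.

**The sequence.** Set

$$\varepsilon=\Big(\frac{np\theta B}{576\,T}\Big)^{1/3},\qquad L=\Big\lfloor\frac{np}{144\,\varepsilon^2}\Big\rfloor,\qquad J=\Big\lfloor\frac T{2L}\Big\rfloor.$$

Condition (2) and $n\theta\ge1$ give $\varepsilon\le p/9$, $2\le L\le T/2$ and $\varepsilon T\ge96$.

Fix $n$ arms. In each of $J$ consecutive periods of $2L$ steps, draw one of these arms $X$ and a sign $\varsigma$, uniformly and independently. During the first $L$ steps of the period, $X$ leads to $\oplus$ with probability $p+\varsigma\varepsilon$ and to $\ominus$ with probability $p-\varsigma\varepsilon$. This produces $2J-1$ switches $\pm2\varepsilon\mathbf 1_Xw^\top$, where $w=(\mathbf 1_\oplus-\mathbf 1_\ominus)/2$. Their total variation is at most $2\varepsilon T/L\le576\varepsilon^3T/(np)=\theta B$.

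At the other $T-2J\ge T/2$ changes, alternately lower and restore the return probability of one fixed action at $\ominus$. Choose the amplitude so that the total variation is exactly $B$. It is deterministic and at most $B/T\le p$. This proves items 1 and 2.

For the diameter, every state reaches the root in expected time at most $1/p$. From the root, any tree state is reached in $1/(2p)$ steps. Either of $\oplus,\ominus$ is reached in expected time at most $4/p$, because an attempt takes expected time at most $1/p$ and succeeds with probability at least $1/4$. The diameter is thus at most $5/p=D$.

**Regret.** Let $h(\oplus)=-h(\ominus)=1/(4p)$, and $h=0$ on the tree. Then $r+P_th-h$ equals $1/2+\varsigma\varepsilon/(2p)$ at the perturbed arm. It is at most $1/2$ at the oscillating action and equals $1/2$ elsewhere. Let $N_X$ count the plays of $X$ while it is perturbed. By telescoping, the learner's expected reward is at most

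$$\frac T2+\frac\varepsilon{2p}\sum_{\text{periods}}\mathbb E[\varsigma N_X]+\frac1{2p}.$$

Staying in the tree shows $\rho(P_t)\ge1/2$. When the perturbation is positive, going to $X$ and playing it spends at least a third of the time on $X$, so $\rho(P_t)\ge1/2+\varepsilon/(6p)$.

Condition on the history before a period, and let $\mathbb E_0$ refer to running its first $L$ steps with no perturbed arm. One play of the perturbed arm contributes divergence $-p\log(1-\varepsilon^2/p^2)\le2\varepsilon^2/p$. The chain rule and Pinsker's inequality give

$$|\mathbb E_{x,\varsigma}N_x-\mathbb E_0N_x|\le L\sqrt{\varepsilon^2\,\mathbb E_0N_x/p}.$$

The term $\varsigma\,\mathbb E_0N_x$ averages to zero, and $\sum_x\mathbb E_0N_x\le L$. Hence $\mathbb E[\varsigma N_X]\le L\sqrt{\varepsilon^2L/(np)}\le L/12$. Since $JL\ge T/4$, the average regret over the family is at least

$$JL\Big(\frac\varepsilon{12p}-\frac\varepsilon{24p}\Big)-\frac1{2p}\ge\frac{\varepsilon T}{192p}\ge c(D^2n\theta B)^{1/3}T^{2/3}.\qquad\square$$

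### A.3 Proof of Theorem 1

Let $n_0=(S-2)(A-2)\ge N/6$. Suppose $\Gamma$ is an $n\times n$ matrix of rank at most $K-1$, and the entries of $\mathrm{Id}-\Gamma$ are at most $\lambda$ in absolute value. Split each switch of Lemma 2 according to

$$\mathbf 1_xw^\top=(\Gamma\mathbf 1_x)w^\top+\big((\mathrm{Id}-\Gamma)\mathbf 1_x\big)w^\top.$$

The first term uses $K-1$ fixed factors spanning the column space of $\Gamma$, scaled to meet the norm constraints. One more factor covers the oscillating action. The second term is the shock. The shocks have total size at most $\lambda\theta B$, so Assumption 1 holds whenever $\lambda\theta\le\delta$.

There are three choices, each with at most $\varphi N$ nonzero rows per shock:

- $\Gamma=\mathrm{Id}$, with $n=\min\{K-1,n_0\}\ge K/6$ and $\theta=1$.
- $\Gamma=0$, with $n=n_0$ and $\theta=\delta$.
- If $K\le n_0$ and $\varphi K\ge4$, the matrix of Lemma 1, with $\theta=\min\{1,\delta\sqrt{\varphi K}/(20\log_KN)\}$.

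Take the choice with the largest $n\theta$. The first choice shows $n\theta\ge1$. Also $n\theta\ge cd_\varphi$: when $K>n_0$ the first choice suffices, and when $\varphi K<4$ the first two suffice. Lemma 2 completes the proof. □

## B Models and flows: proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The optimal $P^0$-hitting time of a target lies in $[0,D]$. Under its shortest-path policy it falls by $1$ per step in expectation. Under any kernel within $1/D$ of $P^0$ it falls by at least $1/2$. This gives diameter at most $2D$.

For $\mu\in\mathcal Q(P)$,

$$\langle\mu,y\rangle=\langle\mu,r\rangle-\rho(P^0)+\langle\mu,(P^0-P)h\rangle.$$

Together with (1), this gives $|\mathrm{val}|\le CD\xi$ and $G\le2$. Since $y\le0$, it also gives $\langle\mu,|y|\rangle\le\min\{2,G(\mu)+CD\xi\}$. Finally, $h-P^0h\le1+|y|$, so stationarity applied to $h^2$ yields

$$\langle\mu,P^0h^2-(P^0h)^2\rangle\le\langle\mu,h^2-(P^0h)^2\rangle+7D^2\xi\le2D\langle\mu,1+|y|\rangle+D\le7D.\qquad\square$$

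*Proof of Lemma 4.* Let $a\le a'$. The function $\phi$ increases when either argument moves away from the other. So if $b\notin[a,a']$, one of $\phi(a,b),\phi(b,a')$ is at least $\phi(a,a')$. If $b\in[a,a']$, one of the two differences is at least $(a'-a)/2$, and both sums are at most $2(a+a')$. This proves the first claim.

Next, for $|u|\le1$,

$$|a-b|\,|u|\le\tfrac\beta4\,bu^2+4\phi(a,b).\tag{6}$$

This is clear if $\phi(a,b)=|a-b|$. Otherwise $|a-b|\le\beta(a+b)$, so $a+b\le4b$. Then (6) follows from $|a-b||u|\le\frac{\beta(a+b)u^2}{16}+\frac{4(a-b)^2}{\beta(a+b)}$.

Put $\mathcal D=\sum_{s,a,s'}\nu(s,a)P'(s'|s,a)(\psi(s')-\psi(s))^2$. Stationarity applied to $\psi$ and $\psi^2$ gives

$$\langle(1+\beta\psi)\nu,P'\psi-\psi\rangle=-\beta\mathcal D/2.$$

Where $\psi=0$ we have $P'\psi-\psi\ge0$, so replacing $1+\beta\psi$ by $\omega$ cannot increase the left side. Applying (6) with $u=\psi(s')-\psi(s)$, and using $\omega\le2$, gives

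$$\langle\omega\nu,(P-P')\psi\rangle\le\beta\mathcal D/2+4\langle\omega\nu,\Delta(P,P')\rangle.$$

Add the two bounds. □

## C Anchors: proof of Lemma 5

**Step 1: a matrix for a given design.** Let $\nu\ge\kappa/2$ be a design. Put $\nu'=\sigma\nu$ and $V'_x=V_x/\sigma(x)$, where $V_x\in\mathbb R^K$ is row $x$ of $V$. We build a matrix $\Pi'$ in rounds. Let $X$ be the set of pairs whose rows are not yet assigned, and set

$$\Sigma=\sum_{x\in X}\nu'(x)V'_xV_x'^\top,\qquad\lambda(x)=V_x'^\top\Sigma^+V'_x.$$

For each $x\in X$ with $\lambda(x)\le2K/\nu'(X)$, assign $\Pi'_{xx'}=V_x'^\top\Sigma^+V'_{x'}\,\nu'(x')\,\mathbf 1\{x'\in X\}$. This row satisfies

$$\sum_{x'}\Pi'_{xx'}V'_{x'}=V'_x,\qquad\sum_{x'}\frac{(\Pi'_{xx'})^2}{\nu'(x')}=\lambda(x),\qquad\sum_{x'}|\Pi'_{xx'}|\le\sqrt{\lambda(x)\nu'(X)}\le\sqrt{2K}.$$

Since $\sum_{x\in X}\nu'(x)\lambda(x)\le K$, each round at least halves $\nu'(X)$. By Lemma 3 there are at most $1+\log_2(16/\kappa)\le\iota/2$ rounds.

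Set $\Pi_{xx'}=\sigma(x)\Pi'_{xx'}/\sigma(x')$. Then $\Pi V=V$, and the required row bound holds because $\sigma\ge1$. Moreover $q(x)=\sigma(x)\lambda(x)/(K\iota)$, with $\lambda(x)$ taken from the round that assigned $x$. Each round contributes at most $1/\iota$ to $\langle\nu,q\rangle$, so $\langle\nu,q\rangle\le1/2$.

**Step 2: minimax.** Let $\mathcal K$ be the compact convex set of $(\nu,\Pi)$ such that $\nu$ is a design, $\nu\ge\kappa/2$, $G(\nu)\le\gamma$, $\Pi V=V$, and the row bounds hold. The function $\langle\mu,q\rangle-G(\mu)/\gamma$ is continuous, affine in $\mu$, and jointly convex in $(\nu,\Pi)$.

Given a design $\mu$, let $\theta=\gamma/(\gamma+G(\mu))$ and take a design $\mu^*$ of gap zero. Put $\nu=\frac12(\theta\mu+(1-\theta)\mu^*+\nu^{\rm c})$. By (5), Step 1 gives a point of $\mathcal K$ with

$$\langle\mu,q\rangle\le2\langle\nu,q\rangle/\theta\le1+G(\mu)/\gamma.$$

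By the minimax theorem, one point of $\mathcal K$ works for all $\mu$. □

## D The good event

We use Freedman's inequality [11] in the following form. Let $X_t$ be a martingale started at zero, with increments bounded by $R$ and predictable variation $\langle X\rangle_t$. For $0<\lambda\le1/R$, with probability at least $1-2e^{-u}$, we have $|X_t|\le\lambda\langle X\rangle_t+u/\lambda$ for all $t$.

**(G1) Empirical rows.** Consider any of these samples of a pair: its first $k_0$ plays in block 0, an initial segment of its regular plays in a sweep, or its kept plays in a block. Let $k$ be the sample size, $\widehat p$ the frequency of a next state, and $\bar p$ its average conditional probability. Freedman's inequality over a dyadic grid of $\lambda$ gives

$$|\widehat p-\bar p|\le\sqrt{\bar p\iota/k}+\iota/k.$$

Treating $\bar p\ge\iota/k$ and $\bar p<\iota/k$ separately gives $\phi(\widehat p,\bar p)\le4\iota/(\beta k)$. The empirical and averaged rows are therefore within $4S\iota/(\beta k)$ in $\Delta$. They are within $\xi$ in $\ell_1$ if $k\ge k_0$.

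By (5), $L\nu_j\ge L\kappa/3\ge\max\{k_0,D\iota\}$. Hence for $0\le j\le J$,

$$\|\bar P_j-P^0\|\le7\xi,\qquad|g_j|\le7D\xi,\qquad e_j\le CD\xi.\tag{7}$$

In an accepted block, the average conditional variance of $h(s_{t+1})$ over the kept plays of $x$ is thus at most $\mathrm{Var}_{P^0(x)}(h)+7D^2\xi\le D\sigma(x)$.

**(G2) Anchors.** For every anchor played in an accepted block $j$,

$$|\Pi(\widehat g_j-g_j)|\le\varepsilon(\sigma+q)/2.$$

Indeed, $\Pi$ and the sample sizes are fixed before the block, and $\nu_j\ge\nu/(6(I+1))$. Coordinate $x$ is a martingale sum whose predictable variation is at most

$$\sum_{x'}\Pi_{xx'}^2\frac{D\sigma(x')}{L\nu_j(x')}\le b:=\frac{\varepsilon^2\sigma(x)q(x)}{\iota^2}.$$

Its increments are at most $\sqrt{b/\iota}$, because $L\nu_j\ge D\iota$. Taking $\lambda=\sqrt{\iota/b}$ and $u=\iota$ bounds it by $2\sqrt{\iota b}\le\varepsilon\sqrt{\sigma(x)q(x)}$.

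**(G3) Epoch averages.** For every accepted block $j$,

$$\Big|\sum_{k=j_0}^j\nu_k^{\rm b}(\widehat g_k-g_k)\Big|\le\varepsilon\sigma n_j^++\varepsilon/K.$$

Here the increments are at most $3D/L$ and the predictable variation is at most $3D\sigma n_j^+/L$. Take $\lambda=L\varepsilon/(3D)$ and $u=\iota$.

The good event consists of (G1)–(G3) and the two Azuma bounds in Appendix F. These are polynomially many statements in $N$ and $T$, each failing with probability at most $2e^{-c\iota}$. For large $C_1$, the total failure probability is at most $1/(DT)$.

## E Transfer: proof of Lemma 6

Apply Lemma 4 with $\omega=1+\beta\psi$ for each $\psi\in[0,1]^S$. By the bilinear minimax theorem, a single $\omega\in[1,1+\beta]^S$ has

$$b:=\max_{\psi\in[0,1]^S}\langle\omega\nu,\widehat P_j\psi-\psi\rangle\le8\langle\nu,\Delta(\widehat P_j,\widehat P_k)\rangle\le C\xi.$$

The number $b$ is the total excess of inflow over outflow in $\omega\nu$. Route this excess to the states with a deficit, using shortest-path policies of $\widehat P_j$. The expected play counts form a measure $\chi\ge0$ of mass at most $2Db$, and $\omega\nu+\chi$ is stationary. Its mass $m$ satisfies $1\le m\le1+\beta+2Db\le2$. Thus $\mu=(\omega\nu+\chi)/m$ belongs to $\mathcal Q_j$, and $\mu\ge\nu/2$.

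Stationarity gives $\langle\chi,\widehat P_jh-h\rangle\ge-Db$. Using this, Lemma 3, and $y+f_j\le7D\xi$, we obtain in turn

$$\begin{aligned}
\langle\chi,y+f_j\rangle&\ge-5Db,\\
\langle\omega\nu,y+f_j\rangle&\ge\langle\nu,y+f_k\rangle-\langle\nu,|f_j-f_k|\rangle-\beta\big(G_k(\nu)+CD\xi\big),\\
\langle\mu,y+f_j\rangle&\ge\langle\omega\nu+\chi,y+f_j\rangle-7D\xi(m-1).
\end{aligned}$$

By Lemma 4, $|f_j-f_k|+D\Delta(\widehat P_j,\widehat P_k)\le C(e_j+e_k+DB_{jk})$. Since $\beta D\xi=\varepsilon$, for an absolute constant $C_2\ge1$ we get

$$\mathrm{val}_j-G_j(\mu)\ge\mathrm{val}_k-2G_k(\nu)-C_2\big(\varepsilon+DB_{jk}+\langle\nu,e_j+e_k\rangle\big).$$

Fix $C_0=4C_2$. Because $\nu\le2\mu$, the definitions of $E_j$ and $E_k$ give

$$C_2\langle\nu,e_j\rangle\le\tfrac12(E_j+G_j(\mu)),\qquad C_2\langle\nu,e_k\rangle\le\tfrac12(E_k+G_k(\nu)).$$

Therefore

$$\tfrac12G_j(\mu)\le\mathrm{val}_j-\mathrm{val}_k+3G_k(\nu)+R_{jk}.$$

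Taking $\nu$ of gap zero shows $\mathrm{val}_k-\mathrm{val}_j\le R_{jk}$. By symmetry $\mathrm{val}_j-\mathrm{val}_k\le R_{jk}$, and the first claim follows.

For the second claim, repeat the argument with $(\bar P_j,g_j)$ in place of model $k$. By (7) this is a model. Its error is zero, its value is $\rho(\bar P_j)-\rho(P^0)$, and no variation term arises. □

## F Trips and phases: proof of Lemma 7

**Number of trips.** Fix a moment of a sweep that is not inside a trip. Take the current $\omega$ and put $\psi=(\omega-1)_+/\beta$. Every earlier trip of the sweep started where $\psi=1$. So no trip increased $\psi$, and a trip to a state that is still open decreased it by $1$.

Let $P^{\rm sw}$ be the empirical kernel of the sweep's regular steps so far. Telescope $\psi$ along the trajectory and apply (3) and Lemma 4. The number of trips to states that are still open is at most

$$1+\langle c,P^{\rm sw}\psi-\psi\rangle\le1+N+\frac{4L}N\big\langle\omega\nu_j,\Delta(P^{\rm sw},\widehat P_{j-1})\big\rangle.$$

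Pass from $P^{\rm sw}$ to the corresponding average of true rows, then to $\bar P_{j-1}$, then to $\widehat P_{j-1}$. By (G1) and Lemma 4,

$$\Delta(P^{\rm sw},\widehat P_{j-1})(x)\le C\Big(\frac{S\iota}{\beta\,c(x)}+B_j+\frac{e_{j-1}(x)}D\Big).$$

Unplayed pairs have weight $\omega\nu_j=0$. By (3), the count above is therefore at most

$$\Lambda=C\Big(\frac{NS\iota}\beta+\frac LNB_j+\frac L{ND}\langle\nu_j,e_{j-1}\rangle\Big).$$

Destinations are chosen cyclically. So when $k$ states are open, each has received at most $\Lambda/k+1$ trips. Apply this just before each state closes, and to the remaining states if the sweep is interrupted. The sweep has at most $1+S+\Lambda(1+\log S)$ trips. Summing over $N$ sweeps, and using $DN^2S\iota/\beta\le1/\varepsilon\le L\varepsilon$, gives the stated bound on $D\,\#\{\text{trips}\}$.

**Length of trips.** If $DB_j>1/2$, the whole block has at most $CLDB_j$ steps. Otherwise, by (7), all its kernels are within $1/D$ of $P^0$. As in Lemma 3, each trip step then lowers the $P^0$-hitting time of the destination by at least $1/2$ in expectation. Azuma's inequality, applied for every possible number $k$ of trip steps, gives $k/2\le D\,\#\{\text{trips}\}+D\sqrt{k\iota}$. Hence $k\le4D\,\#\{\text{trips}\}+4D^2\iota$. Since $D^2\iota\le L\varepsilon$, the first claim follows.

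**Phases.** Suppose $B_{\rm ph}\le\xi$, and let $P$ be the first kernel of the phase. We show that nothing triggers a new phase.

By (G1), known rows of $\widetilde P$ are within $2\xi$ of $P$. Under $P$, Markov's inequality shows that some policy plays an unknown pair within a run with probability at least $1/2$. Changing the known rows by $O(\xi)$ changes such probabilities by $O(D\xi)$. Each actual run therefore succeeds with probability at least $1/4$. By Azuma's inequality $8Nk_0$ runs suffice, and they take fewer than $Z^{11}$ steps. The kernel $P$ is an admissible choice of $P^0$, so block 0 succeeds.

All kernels of the phase are within $5\xi$ of the chosen $P^0$. By (G1), no block fails the $6\xi$ test. A block has at most $(1+\beta)L+N^2\le2L$ regular steps. By the first claim and (7), it has at most $C\iota LD\xi<L$ trip steps. No block is rejected. □

## G Total error: proof of Lemma 8

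Put $\alpha_j=\langle\nu_j^{\rm b},a_j/n_j^+\rangle$ and $\mathcal E=\sum_{j=0}^JE_j$. After step 2 of block $j$, all anchors are valid for model $j-1$. By (4) and Lemma 3, for $j\le J+1$ and $\mu\in\mathcal Q_{j-1}$,

$$G_{j-1}(\nu_j^{\rm b})\le\iota\alpha_j,\qquad\Big\langle\mu,\frac{a_j}{n_j^+}\Big\rangle\le\alpha_j+\frac{G_{j-1}(\mu)}\iota,\qquad\langle\mu,W_j\rangle\le\iota\varepsilon+\frac{24\,G_{j-1}(\mu)}{\iota^3}.\tag{8}$$

**Step 1: pointwise error.** Every sweep of a block contributes equally many kept plays of a given pair. So $\bar P_j$ differs from the average of the kernels at the $N$ sweep starts by at most $1/N$ times the variation in the block. By Assumption 1, for accepted blocks $k,k'$ in the epoch of $j$,

$$g_k-g_{k'}=V\vartheta+b\quad\text{for some }\vartheta\in\mathbb R^K,\qquad\|b\|_\infty\le\zeta_j/\sqrt K.$$

Lemma 5 then gives $|(\Pi^i-\mathrm{Id})(g_k-g_{k'})|\le3\zeta_j\sigma$.

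The current level-$i$ anchor was played in both blocks $\tau_i$ and $\tau_{i-1}$. Indeed, level 0 is always played, replacing level $i-1$ forces level $i$ to be played, and replacing level $i$ also replaces level $i-1$. Since $\tau_I=j_0$, telescoping and (G2) give

$$|z_j-(g_j-g_{j_0})|\le W_j+\iota\zeta_j\sigma.$$

Insert this bound for each block of the epoch, together with (G3), in the definition of $f_j$. By (7), clipping cannot increase the error. Thus

$$|f_j-g_j|\le(\varepsilon+2\iota\zeta_j)\sigma+2W_j+a_j/n_j^+.$$

**Step 2: a contraction.** By (G1), $D\Delta(\widehat P_j,\bar P_j)\le12DS\iota/(\beta L\nu_j^{\rm c})$. By (5), its average under $\mu\in\mathcal Q_{j-1}$ is at most $(\varepsilon+G_{j-1}(\mu))/\iota$. With Step 1 and (8),

$$\langle\mu,e_j\rangle\le\alpha_j+C\iota(\varepsilon+\zeta_j)+3G_{j-1}(\mu)/\iota\qquad(\mu\in\mathcal Q_{j-1}).$$

Given $\nu\in\mathcal Q_j$, apply this to the design $\mu\ge\nu/2$ supplied by Lemma 6. For $\iota\ge36C_0$, the resulting multiple of $G_j(\nu)$ is absorbed in the definition of $E_j$. We obtain

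$$E_j\le C\alpha_j+C\iota(\varepsilon+\zeta_j)+CDB_j+\frac C\iota(E_j+E_{j-1}).$$

Summing, and using $E_0\le CD\xi$,

$$\mathcal E\le C\sum_j\alpha_j+C\iota U.\tag{9}$$

**Step 3: anchor replacements.** An anchor built at scale $\gamma_i$ for model $k$ is valid for model $j$ whenever $4R_{jk}\le\gamma_i$. Transfer from $k$ to $j$ supplies its carrier. Transfer from $j$ to $k$ gives $\langle\mu,q\rangle\le4+12G_j(\mu)/\gamma_i$ on $\mathcal Q_j$.

Let $m_i$ count the times level $i$ is found invalid. Each such event has $\gamma_i<4R_{jk}$, and the intervals $[k,j]$ of successive events share at most endpoints. Hence

$$m_i\gamma_i\le C(\mathcal E+U).\tag{10}$$

**Step 4: the sum of the $\alpha_j$.** Within an epoch, $a_j$ is nondecreasing and $\kappa\le n_j^+\le M$. So $\sum_j\nu_j^{\rm b}/n_j^+\le1+\log(M/\kappa)\le\iota$. Summing over the epoch and using (8),

$$\sum_j\alpha_j\le\iota\Big(\frac{N\varepsilon}K+\sum_j\langle\nu_j^{\rm b},W_j\rangle\Big)\le2\iota^2M\varepsilon+\frac{24}\iota\sum_j\alpha_j.$$

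Each epoch thus contributes at most $4\iota^2M\varepsilon$. The phase has at most $1+J/M+m_I$ epochs. Since $M\varepsilon\le D\xi$ and $\gamma_I\ge\iota^3M\varepsilon$, inequality (10) gives

$$\sum_{j=1}^{J+1}\alpha_j\le C\iota^2U+C\mathcal E/\iota.$$

For large $C_1$, this and (9) yield $\mathcal E+\sum_j\alpha_j\lesssim U$.

**Step 5: the gaps.** By (5), (8) and the definition of a carrier, $G_{j-1}(\nu_j)\le\varepsilon+\iota\alpha_j+7\gamma_{\ell_j+1}$. Finally, (10) and $\gamma_I\le2M\gamma_0$ give

$$\sum_{j=1}^{J+1}\gamma_{\ell_j+1}\le(J+1)\gamma_0+2\sum_im_i\gamma_i+2(1+J/M)\gamma_I\lesssim U.\qquad\square$$

## H Full regret proof: Theorem 2

**Decomposition.** At a regular step,

$$\rho(P_t)-r(x_t)=\big[\rho(P_t)-\rho(P^0)-y-(P_t-P^0)h\big](x_t)+(P_th-h)(x_t).$$

Whether a step is regular is determined by the past. We may therefore replace the last term by $h(s_{t+1})-h(s_t)$ without changing the expectation. These differences telescope between trips, to at most $D(1+\#\{\text{trips}\})$ per block. Every other step costs at most $1$. The modified sum is always at most $CDT$, so the complement of the good event contributes $O(1)$.

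**One block.** On the good event, Lemma 6 bounds the bracket in block $j$ by

$$F(x_t)+E_{j-1}+C(\varepsilon+DB_j),\qquad F=\mathrm{val}_{j-1}-y-f_{j-1}+e_{j-1}.$$

Write $G=G_{j-1}(\nu_j)$. Then $\langle\nu_j,F\rangle=G+\langle\nu_j,e_{j-1}\rangle$, and $\langle\nu_j,e_{j-1}\rangle\le E_{j-1}+G$. By Lemma 3 and (7), $\langle\nu_j,|F|\rangle\le G+CD\xi$ and $|F|\le CD$.

By (3), the regular play counts of a completed block lie between $L\nu_j$ and $(1+\beta)L\nu_j+N$. The sum of $F$ over these plays is therefore at most

$$L\langle\nu_j,F\rangle+\beta L(G+CD\xi)+CN^2D\le CL(G+E_{j-1}+\varepsilon).$$

In an interrupted block the upper bound on the counts still holds, and the sum is at most $CL(G+D\xi)$. Adding Lemma 7, block $j$ contributes $\lesssim L(G+E_{j-1}+\varepsilon+DB_j)$, with an additional $CLD\xi$ when $j=J+1$.

**Summation.** Block 0 costs at most $Z^{11}\le LD\xi$, whether or not it succeeds. By Lemma 8, a phase costs $\lesssim LU$. Accepted blocks have at least $L$ steps, and there are at most $1+B/\xi$ phases. Epochs are disjoint and have at most $M\le2N/K$ blocks. Since $B\ge1$,

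$$\mathrm{Reg}_T\lesssim\varepsilon T+LDB+LMD\sqrt K\Big(\delta B+\frac BN\Big)\lesssim\varepsilon T+\frac{D^2(K+\delta\sqrt KN)B}{\varepsilon^2}=2(D^2dB)^{1/3}T^{2/3}.\qquad\square$$

## I Limitations

1. **Knowledge.** The upper bound assumes fixed known rewards and known $D,B,\delta$. When $d<N$ it also needs the row factors.
2. **Burn-in and computation.** The burn-in polynomial has high degree, and we make no claim about running time.
3. **Shock model.** Our shocks are aligned with the low-rank part, as Assumption 1 allows. Theorem 1 does not cover shocks with independent random supports and signs. We also do not show that its dependence on $\varphi$ is sharp as $\varphi\to0$.
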